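# A Short Proof of Chu's Achievable Rate Region for a Class of Cognitive Radio Channels

Claude

*Autonomous unpublished manuscript*

**The Discrete Memoryless Interference Channel with Degraded Message Sets with Unidirectional Destination Cooperation**

*Abstract*—This paper gives a short proof of Chu's achievable rate region for the interference channel with degraded message sets with unidirectional destination cooperation (IC-DMS-UDC). All alphabets are finite, and achievability includes the usual closure. Every codebook is an independent random subset of all sequences, and every codeword is the first member of its codebook with a prescribed joint type. This one rule performs both superposition and Gel'fand–Pinsker coding. The error analysis uses only the size of a type class, Chebyshev's inequality and a single union bound applied to six cases. Four of the ten inequalities in the original theorem are not needed.

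## I. INTRODUCTION

In a cognitive radio channel, the secondary sender knows the message of the primary sender in advance. Chu [1] introduced the IC-DMS-UDC, in which the secondary receiver also acts as a relay for the primary user. The main result of [1] is an achievable rate region with ten inequalities, obtained by combining Gel'fand–Pinsker coding [2] with partial decode-and-forward [3].

The proof in [1] uses a time-sharing sequence, conditionally generated codebooks, two binning rates and sliding-window decoding. Each receiver decodes three indices and so faces seven patterns of wrong indices. The evaluation of these events is left to typicality arguments. It requires care, because a codeword selected from a bin is not independent of the other codewords in that bin. Chu and Su [4] later derived a more general region and showed that it contains that of [1]. Their scheme has seven auxiliary codebooks, Marton binning and compress-and-forward. General network coding theorems [5], [6] offer another route to results of this kind, but the work then lies in the general theorem.

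In this paper, we prove the theorem of [1] directly. Each codebook contains each sequence independently with a fixed probability, and the encoder scans it in lexicographic order for the first sequence of the right joint type. This has three effects.

- All five auxiliary variables are treated alike. There are no conditional codebook distributions and no binning rates to eliminate.
- A scan reveals only the selected sequence and the *absence* of some others. Hence selection cannot make a false codeword more likely, and the dependence problem disappears.
- All false decisions are bounded by one counting estimate, so no covering or packing lemma is invoked.

Several ingredients come from earlier work. Block Markov relaying is from [3], backward decoding is due to Willems (see [7]), and nonunique decoding is standard [8]. The nesting of the layers appears in Rini, Tuninetti and Devroye [9] and, with backward decoding for this channel, in [4]. Both papers also observe that constraints can be dropped when the relevant rates vanish. A random subset is essentially one bin of a random binning. Channel codes built from such bins, with conditions stated in entropies, were developed by Muramatsu and Miyake [10] and by Yassaee, Aref and Gohari [11]. The latter already unify superposition and Marton coding, using a total variation approximation theorem. The second observation above is an elementary counterpart of the property behind the Poisson matching lemma of Li and Anantharam [12]. Our contribution is the resulting short proof, which relies on none of these general results.

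Section II fixes the notation and the model. Section III states and proves the theorem, with the one-block error estimate in the Appendix. Section IV gives two consequences, and Section V concludes.

## II. NOTATIONS AND CHANNEL MODEL

### A. Notations

All alphabets, including those of auxiliary variables, are finite. Logarithms are to base 2. Bold letters denote sequences of length $n$, called *words*. The *joint type* of a tuple of words is its empirical distribution. All $o(1)$ terms tend to zero as $n\to\infty$, uniformly in the words and messages.

We use two elementary counting facts [13, Ch. 2]. There are at most $(n+1)^{|\mathcal F||\mathcal G|}$ joint types on $\mathcal F\times\mathcal G$. If $\mu$ is one of them and $\mathbf g$ has type $\mu_G$, then the number $N$ of words $\mathbf f$ for which $(\mathbf f,\mathbf g)$ has type $\mu$ satisfies

$$(n+1)^{-|\mathcal F||\mathcal G|}\,2^{nH_\mu(F|G)}\le N\le 2^{nH_\mu(F|G)}. \tag{1}$$

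Given a distribution $p$, call a tuple of words *typical* if its joint type is within $\ell_1$-distance $n^{-1/3}$ of the corresponding marginal of $p$. Subtuples of a typical tuple are typical. Summing (1) over types and using the continuity of entropy gives, for every $\mathbf g$,

$$\#\{\mathbf f:(\mathbf f,\mathbf g)\text{ is typical}\}\le 2^{n(H(F|G)+o(1))}. \tag{2}$$

### B. Channel Model

*Definition 1:* A discrete memoryless IC-DMS-UDC is a transition probability $p(y_1,y_2|x_1,x_2,x_3)$, used with independent noise at each time. Senders 1 and 2 supply $x_1$ and $x_2$. Receiver 1 observes $y_1$. Receiver 2 observes $y_2$ and supplies $x_3$.

*Definition 2:* A code carries independent uniform messages $M_1,M_2$. The input of sender 1 is a function of $M_1$, and that of sender 2 is a function of $(M_1,M_2)$. Each input symbol of receiver 2 is a function of its strictly earlier outputs. Each receiver estimates its own message from its output sequence. The larger of the two average error probabilities is denoted by $P_e$.

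*Definition 3:* A pair $(R_1,R_2)$ is *achievable* if, for every $\epsilon>0$, some code has rates at least $R_1-\epsilon$ and $R_2-\epsilon$ and has $P_e\le\epsilon$.

Definition 3 includes the usual closure, which is implicit in the limit over the number of blocks in [1] and explicit in [4, Definition 4]. It cannot be omitted: even on a binary symmetric channel, the error probability need not vanish at a rate exactly equal to capacity [14].

## III. AN ACHIEVABLE RATE REGION FOR THE DISCRETE MEMORYLESS IC-DMS-UDC

We keep the equation numbers (3)–(13) of [1].

*Theorem 1 (Chu [1]):* Consider a distribution on finite alphabets of the form

$$\begin{aligned}&p(q)p(t|q)p(x_3|t,q)p(v|t,q)p(s|v,t,q)p(x_1|s,v,t,q)\\&\quad\times p(u|s,v,t,q)p(w|s,v,t,q)p(x_2|u,w,s,v,t,q)\,p(y_1,y_2|x_1,x_2,x_3).\end{aligned}\tag{3}$$

Suppose that the sub-message rates $R_{11},R_{1R},R_{22},R_{2P}\ge0$ satisfy

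$$R_{11}\le I(S;W,Y_1|V,T,Q)\tag{4}$$

$$R_{2P}\le I(W;Y_1|T,Q)-I(V,S;W|T,Q)\tag{5}$$

$$R_{11}+R_{1R}+R_{2P}\le I(T,W,V,S;Y_1|Q)\tag{6}$$

$$R_{1R}\le I(V;U,W,Y_2|T,Q)\tag{7}$$

$$R_{22}\le I(U;V,W,Y_2|T,Q)-I(V,S;U|T,Q)\tag{8}$$

$$R_{2P}\le I(W;V,U,Y_2|T,Q)-I(V,S;W|T,Q)\tag{9}$$

$$R_{1R}+R_{22}\le I(V,U;W,Y_2|T,Q)+I(U;V|T,Q)-I(V,S;U|T,Q)\tag{10}$$

$$R_{1R}+R_{2P}\le I(V,W;U,Y_2|T,Q)+I(W;V|T,Q)-I(V,S;W|T,Q)\tag{11}$$

$$\begin{aligned}R_{22}+R_{2P}\le{}&I(U,W;V,Y_2|T,Q)+I(U;W|T,Q)\\&-I(V,S;U|T,Q)-I(V,S;W|T,Q)\end{aligned}\tag{12}$$

$$\begin{aligned}R_{1R}+R_{22}+R_{2P}\le{}&I(V,U,W;Y_2|T,Q)+I(V;U,W|T,Q)+I(W;U|T,Q)\\&-I(V,S;U|T,Q)-I(V,S;W|T,Q).\end{aligned}\tag{13}$$

Then $(R_1,R_2)=(R_{11}+R_{1R},\,R_{22}+R_{2P})$ is achievable.

*Proof:* Replace $T$ by $(Q,T)$ and $Q$ by a constant. This preserves (3), can only increase the right side of (6), and leaves the other bounds unchanged. We therefore drop $Q$.

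Call $T,V,S,W,U$, in this order, the *layers*. Let $h_A$ be the entropy of layer $A$ given the earlier layers:

$$h_T=H(T),\quad h_V=H(V|T),\quad h_S=H(S|T,V),$$
$$h_W=H(W|T,V,S),\quad h_U=H(U|T,V,S,W).$$

We need only the following consequences of the hypotheses:

$$R_{11}+H(S|T,V,W,Y_1)\le h_S\tag{14a}$$

$$R_{11}+R_{2P}+H(S,W|T,V,Y_1)\le h_S+h_W\tag{14b}$$

$$R_{1R}+R_{11}+R_{2P}+H(T,V,S,W|Y_1)\le h_T+h_V+h_S+h_W\tag{14c}$$

$$R_{22}+H(U|T,V,W,Y_2)\le h_U\tag{14d}$$

$$R_{2P}+R_{22}+H(W,U|T,V,Y_2)\le h_W+h_U\tag{14e}$$

$$R_{1R}+R_{2P}+R_{22}+H(V,W,U|T,Y_2)\le h_V+h_W+h_U.\tag{14f}$$

Indeed, $h_U=H(U|T,V,S)$ by (3), so $I(V,S;A|T)=H(A|T)-h_A$ for both $A=W$ and $A=U$. Expanding into entropies now turns (4), (6), (8), (12), (13) into (14a), (14c), (14d), (14e), (14f), respectively. It turns (5) into $R_{2P}+H(W|T,Y_1)\le h_W$. Adding this to (14a) gives (14b), since $H(W|T,V,Y_1)\le H(W|T,Y_1)$.

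We may assume that one of the four rates is positive. Let $r$ be the smallest positive one, and fix $\theta\in(0,1)$ and $0<\delta<(1-\theta)r/4$.

We first describe a single block of length $n$. It carries five indices $k,j,i,l,m$, with nominal rates $R_{1R},R_{1R},R_{11},R_{2P},R_{22}$, respectively. An index of nominal rate $R$ takes $\lceil2^{n\theta R}\rceil$ values. Sender 1 knows $(k,j,i)$ and sender 2 knows all five. For now, suppose also that receiver 1 knows $j$ and receiver 2 knows $k$.

**Codebook Construction:**

For all values of the indices, generate codebooks

$$\mathcal C_T(k),\quad\mathcal C_V(k,j),\quad\mathcal C_S(k,j,i),\quad\mathcal C_W(k,j,l),\quad\mathcal C_U(k,j,l,m).$$

A codebook of layer $A$ contains each word over the alphabet of $A$ with probability

$$\pi_A=\min\{1,2^{-n(h_A-\delta)}\},$$

independently over all words and all codebooks. By rounding, fix a joint type $p_n$ that differs from $p(t,v,s,w,u)$ by at most $1/n$ in each coordinate.

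**Encoding and Transmission:**

Select $\mathbf t,\mathbf v,\mathbf s,\mathbf w,\mathbf u$, in this order, from the five codebooks named by the indices. Call a word *eligible* if its joint type with the words already selected is the corresponding marginal of $p_n$. At each step, take the lexicographically first eligible word in the codebook. If there is none, the selection fails, and any terminal that needs the missing word sends a fixed input.

The first three words depend only on their own indices, so we write them as $\mathbf t(k)$, $\mathbf v(k,j)$ and $\mathbf s(k,j,i)$. Thus receiver 2 can compute $\mathbf t$, sender 1 can compute $\mathbf t,\mathbf v,\mathbf s$, and sender 2 can compute all five words. They draw their inputs independently, symbol by symbol, from $p(x_3|t)$, $p(x_1|s,v,t)$ and $p(x_2|u,w,s,v,t)$, respectively.

**Decoding:**

Receiver 1 outputs the unique $(\hat k,\hat\imath)$ such that

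$$\big(\mathbf t(\hat k),\mathbf v(\hat k,j),\mathbf s(\hat k,j,\hat\imath),\hat{\mathbf w},\mathbf y_1\big)$$

is typical for some $\hat l$ and some $\hat{\mathbf w}\in\mathcal C_W(\hat k,j,\hat l)$.

Receiver 2 outputs the unique $(\hat\jmath,\hat l,\hat m)$ such that

$$\big(\mathbf t(k),\mathbf v(k,\hat\jmath),\hat{\mathbf w},\hat{\mathbf u},\mathbf y_2\big)$$

is typical for some $\hat{\mathbf w}\in\mathcal C_W(k,\hat\jmath,\hat l)$ and $\hat{\mathbf u}\in\mathcal C_U(k,\hat\jmath,\hat l,\hat m)$.

Candidates involving an undefined word are ignored. If there is no unique answer, the receiver outputs fixed indices.

**Probability of Error Analysis:**

The Appendix shows that, for every $(k,j,i,l,m)$, the probability of a failed selection or a wrong decision is at most some $\eta_n\to0$.

It remains to supply the receivers with $j$ and $k$. Use $B+1$ blocks with the same codebooks, and write $M_1=(j_b,i_b)_{b=1}^B$ and $M_2=(l_b,m_b)_{b=1}^B$. Set $j_0=j_{B+1}=i_{B+1}=l_{B+1}=m_{B+1}=1$. In block $b$, send

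$$(k,j,i,l,m)=(j_{b-1},j_b,i_b,l_b,m_b).$$

Receiver 2 works forward and uses as $k$ the estimate of $j_{b-1}$ obtained in block $b-1$. Receiver 1 works backward and uses as $j$ the estimate of $j_b$ obtained in block $b+1$. They start from the known values $j_0$ and $j_{B+1}$.

Compare this system with an aided one in which these estimates are replaced by the true values. Run both with the same messages, codebooks, encoder randomness and channel noise. Each aided block is the single block described above, so with probability at least $1-(B+1)\eta_n$ no aided block has an error. On this event, forward induction shows that the two systems have the same inputs, outputs and decisions at receiver 2. Backward induction then gives the same decisions at receiver 1.

Hence some fixed choice of the codebooks and encoder randomness gives a deterministic code with $P_e\le(B+1)\eta_n$. Its rates are at least $\frac{\theta B}{B+1}(R_1,R_2)$. Let $n\to\infty$, then $B\to\infty$ and $\theta\to1$. ∎

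## IV. TWO CONSEQUENCES OF THE PROOF

### A. A Region with Six Inequalities

Inequalities (7), (9), (10) and (11) were never used. The conditional independence of $U$ and $W$ was used only to derive (14). Rewriting (14) in mutual informations therefore gives the following statement. Its layer structure also occurs in [4], and we do not claim that the region is new.

*Corollary 1:* Consider any distribution on finite alphabets of the form

$$p(t,v,s,w,u)\,p(x_1|s,v,t)\,p(x_2|u,w,s,v,t)\,p(x_3|t)\,p(y_1,y_2|x_1,x_2,x_3).$$

The pair $(R_{11}+R_{1R},R_{22}+R_{2P})$ is achievable if the four rates are nonnegative and

$$\begin{aligned}
R_{11}&\le I(S;W,Y_1|T,V),\\
R_{11}+R_{2P}&\le I(S,W;Y_1|T,V),\\
R_{1R}+R_{11}+R_{2P}&\le I(T,V,S,W;Y_1),\\
R_{22}&\le I(U;Y_2|T,V,W)-I(U;S|T,V,W),\\
R_{2P}+R_{22}&\le I(W,U;Y_2|T,V)-I(W,U;S|T,V),\\
R_{1R}+R_{2P}+R_{22}&\le I(V,W,U;Y_2|T)-I(W,U;S|T,V).
\end{aligned}$$

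### B. The Channel without Destination Cooperation

The proof does not require any rate tuple to satisfy the inequalities strictly. This matters when a layer is removed. For example, take $T,V,W,X_3$ constant and $R_{1R}=R_{2P}=0$. The right sides of (5), (7), (9) and (11) then vanish, and Theorem 1 gives [1, Corollary 1]: all nonnegative pairs with

$$R_1\le I(S;Y_1|Q),\qquad R_2\le I(U;Y_2|Q)-I(S;U|Q)$$

are achievable without relaying.

## V. CONCLUSION

We have proved Chu's achievable rate region for the discrete memoryless IC-DMS-UDC with one codebook construction, one selection rule and one estimate for false candidates. Taking the first eligible word of a random subset makes the effect of selection on the rest of the codebook explicit, so counting suffices.

## APPENDIX
## PROBABILITY OF ERROR ANALYSIS

Fix the indices $(k,j,i,l,m)$ of a single block. All bounds below are uniform in these indices.

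**The selection succeeds.** The codebook scanned in layer $A$ is independent of the earlier selections. By (1), there are $N\ge2^{n(h_A-o(1))}$ eligible words, and $N\ge1$. The codebook misses all of them with probability $(1-\pi_A)^N$. This is zero if $\pi_A=1$ and at most $\exp(-2^{n(\delta-o(1))})$ otherwise. From now on, suppose that all five selections succeed.

**The true indices pass both tests.** The five selected words have joint type $p_n$. Given these words, the output pairs are independent over time with law $p(y_1,y_2|t,v,s,w,u)$. Each coordinate of the joint type of $(\mathbf t,\mathbf v,\mathbf s,\mathbf w,\mathbf u,\mathbf y_1,\mathbf y_2)$ therefore has mean within $1/n$ of its value under $p$, and variance at most $1/n$. By Chebyshev's inequality, this tuple is typical with probability $1-O(n^{-1/3})$.

**No false candidate passes.** An *entry* is a pair consisting of a codebook label and a word. It is *present* if the word lies in that codebook.

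Condition on the five selected words and on $(\mathbf y_1,\mathbf y_2)$. The selection of these words means exactly that their five entries are present and that the eligible words preceding them in the same codebooks are absent. The outputs depend on the codebooks only through the selected words. Consequently:

> $(\ast)$ Under this conditioning, the unselected entries are independent, and each one in layer $A$ is present with probability either $0$ or $\pi_A$.

Every candidate with a wrong output belongs to one row of the following table. The first three rows concern receiver 1 and the last three concern receiver 2.

| False candidate | Varying indices | $F$ | $G$ | Inequality |
|---|---|---|---|---|
| $\hat k=k,\ \hat\imath\ne i,\ (\hat l,\hat{\mathbf w})=(l,\mathbf w)$ | $\hat\imath$ | $S$ | $T,V,W,Y_1$ | (14a) |
| $\hat k=k,\ \hat\imath\ne i,\ (\hat l,\hat{\mathbf w})\ne(l,\mathbf w)$ | $\hat\imath,\hat l$ | $S,W$ | $T,V,Y_1$ | (14b) |
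| $\hat k\ne k$ | $\hat k,\hat\imath,\hat l$ | $T,V,S,W$ | $Y_1$ | (14c) |
| $\hat\jmath=j,\ \hat m\ne m,\ (\hat l,\hat{\mathbf w})=(l,\mathbf w)$ | $\hat m$ | $U$ | $T,V,W,Y_2$ | (14d) |
| $\hat\jmath=j,\ (\hat l,\hat m)\ne(l,m),\ (\hat l,\hat{\mathbf w})\ne(l,\mathbf w)$ | $\hat l,\hat m$ | $W,U$ | $T,V,Y_2$ | (14e) |
| $\hat\jmath\ne j$ | $\hat\jmath,\hat l,\hat m$ | $V,W,U$ | $T,Y_2$ | (14f) |

In each row, the candidate's words in $G$ are the true ones, so they are fixed by the conditioning. In each layer of $F$, the candidate requires an unselected entry to be present: either its codebook label is wrong, or the row itself specifies $(\hat l,\hat{\mathbf w})\ne(l,\mathbf w)$.

Fix a row, and let $\rho$ be the sum of the nominal rates of its varying indices. The inequality named in that row reads

$$\rho+H(F|G)\le\sum_{A\in F}h_A.$$

If $\rho=0$, the row is empty, because each varying index has only one value and one of them must be wrong. Otherwise $\rho\ge r$. There are at most $8\cdot2^{n\theta\rho}$ choices of the indices. By (2), at most $2^{n(H(F|G)+o(1))}$ choices of the words in $F$ pass the typicality test. By $(\ast)$, the entries required by any one choice in the row are all present with probability at most $\prod_{A\in F}2^{-n(h_A-\delta)}$. Since $F$ has at most four layers, the union bound shows that the row occurs with probability at most

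$$2^{n\left(\theta\rho+H(F|G)-\sum_{A\in F}h_A+4\delta+o(1)\right)}\le2^{-n\left((1-\theta)r-4\delta-o(1)\right)}.$$

This tends to zero by the choice of $\delta$. Adding the bounds for the five selections, the true tuple and the six rows gives $\eta_n\to0$. ∎
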